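# The Last Iterate of the Dual Averaging Power-Prox Method Is Slower Than Its Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Rack and Stich analyzed a dual averaging power-prox method that cycles through $n$ convex $L$-smooth components and takes a proximal step after each one. Their guarantee concerns an average of the iterates, and they ask about the last iterate. We show that its worst-case error is strictly larger. For every $n\ge2$, with zero noise at the optimum and their parameters, the averaged gap after $K$ epochs is $O(1/K)$, while the last gap can be $\Omega(K^{-1+c})$ for an absolute constant $c>0$. We then optimize the two constant parameters of the method, subject to their condition $\gamma\ge4nL$ on the quadratic weight. For initial distance $R$, noise level $\sigma$ and small $\varepsilon$, the last iterate needs
$$\Theta\left(\Big(\frac{LR^2}{\varepsilon}+\frac{\sqrt L\,\sigma R^2}{\varepsilon^{3/2}}\Big)\sqrt{\log\frac{LR^2}{\varepsilon}}\right)$$
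epochs to reach accuracy $\varepsilon$, with constants depending only on the moment index. The average needs no logarithm.

## 1 Introduction

Consider the composite finite-sum problem
$$\min_{x}\ F(x):=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=0}^{n-1}f_i(x),$$
with smooth convex components $f_i$ and a convex regularizer or constraint $\psi$. Incremental gradient methods visit the components in a fixed cyclic order. The usual proximal variant handles $\psi$ once per epoch [9, 11], so its inner iterates may be infeasible. Gao, Rack and Stich [5] avoid this with dual averaging [12, 17], which allows a proximal step after every gradient. They also add a $p$-th power to the prox-function to handle heavy-tailed component gradients.

Their Theorem 2 bounds the gap averaged over $K$ epochs, and their conclusion leaves the last iterate open. For the usual incremental gradient method, last-iterate bounds are known [2, 9]. Write $h$ for the stepsize multiplied by $nL$. Those bounds are weaker than the averaged ones in two ways:

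- **(L1) A polynomial loss at fixed stepsize.** The bound contains a factor $K^{O(h^2)}$, even without noise at the optimum.
- **(L2) A logarithmic loss after tuning.** Reducing $h$ removes this factor, at the price of $\sqrt{\log(1/\varepsilon)}$ times more epochs.

One could suspect that such losses come from the proof technique. For SGD with independent sampling, the analogue of (L1) in [1] was later reduced to logarithmic factors [15]. We show that for the method of [5] both losses really occur. The mechanism uses the proximal steps inside the epoch. They turn the oscillation of the gradient sum into a bias in a new direction, and this bias enlarges the oscillation.

### 1.1 Our contributions

Let $\gamma$ and $\lambda$ be the constant weights of the quadratic and the $p$-th power in the prox-function, and let $h=nL/\gamma$.

- **The polynomial loss occurs.** For $n\ge2$, $\lambda=0$, $h\le1/4$, zero noise at the optimum and large $hK$, the worst-case last gap is
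$$\frac{LR^2}{hK}\,(hK)^{\Theta(h^2)}$$
up to constant factors (Theorems 1 and 2). In particular, Theorem 2 of [5] becomes false if the average is replaced by the last iterate.
- **The logarithmic loss is exact.** We prove the complexity stated in the abstract (Corollary 1). The lower bound covers all $\lambda\ge0$ and $\gamma\ge4nL$. When $\sigma^2/(L\varepsilon)$ exceeds a constant, it covers all $\gamma>0$.
- **The examples are small and robust.** They have dimension $O(\log K)$, and $\psi$ may be the indicator of a convex set. With the zero-noise parameters of [5], averaging over the last $K^{11/12}$ epochs does not remove the loss.

### 1.2 Related work

**Incremental gradient methods.** Mishchenko et al. [10] proved the averaged rate $K^{-2/3}$ for $\psi\equiv0$ and bounded variance at the optimum. The closest works to ours, besides [5], are Liu and Zhou [9, Theorem 4.4] and Cai and Diakonikolas [2, Theorem 2.3]. Their last-iterate upper bounds are the source of (L1) and (L2), and neither takes proximal steps for $\psi$ inside an epoch. Chen and Zhang [4] treat the last iterate of unconstrained random reshuffling with large steps. Lower bounds for shuffling methods appear in [3, 7, 8, 14]. To our knowledge, none of them exhibits (L1) or (L2).

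**Last-iterate analysis.** Our upper bound adapts the suffix argument of Shamir and Zhang [16]. For nonsmooth problems, logarithmic last-iterate lower bounds are due to Harvey et al. [6] and Zamani and Glineur [18]. From [6] we take the idea of using a maximum of functions to deposit error in one fresh coordinate after another. Components that are rotations of one another appear in [7]. The new ingredients here are the transfer of oscillation between coordinates by the proximal map, and the feedback that makes the error grow multiplicatively.

## 2 Problem formulation, assumptions, and notation

Fix $q\in(1,2]$ and let $p=q/(q-1)\ge2$. We use the assumptions of [5] and translate the starting point to $x_0=0$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient. The function $\psi$ is closed and convex, and $0\in\operatorname{dom}\psi$.

**Assumption 2.** $F$ has a minimizer $x^\star$ with $\|x^\star\|\le R$ and
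$$\frac1n\sum_{i=0}^{n-1}\|\nabla f_i(x^\star)-\nabla f(x^\star)\|^q\le\sigma^q .$$

For $\gamma>0$ and $\lambda\ge0$, the method [5, Algorithm 2] starts from $Z_0=0$ and computes
$$Z_{t+1}=Z_t-\nabla f_{t\bmod n}(x_t),\qquad x_t=\arg\min_x\Phi_t(x),\tag{1}$$
$$\Phi_t(x):=-\langle Z_t,x\rangle+t\psi(x)+\frac\gamma2\|x\|^2+\frac\lambda p\|x\|^p .$$
We write $x^k=x_{kn}$, $T=nK$ and $F^\star=F(x^\star)$.

Let $\mathcal P(\sigma)$ be the class of problems, in any finite dimension, that satisfy both assumptions for the given $n,L,R$. Let $\mathcal E_K(\gamma,\lambda)$ be the supremum of $F(x^K)-F^\star$ over $\mathcal P(\sigma)$. Define
$$h=\frac{nL}{\gamma},\qquad \bar h=\frac{nL}{\gamma+\lambda(R/6)^{p-2}},\qquad \tau=\bar hK .$$
Thus $\bar h$ is the normalized stepsize at distance $R/6$ from the start, and $\bar h=h$ when $\lambda=0$.

**Normalized units.** For the lower bounds we divide lengths by $R/6$ and function values by $\gamma(R/6)^2+\lambda(R/6)^p$. This preserves the form of (1) and gives
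$$R=6,\qquad\gamma+\lambda=1,\qquad nL=\bar h,\qquad LT=\tau.\tag{2}$$
Gaps of size $L$, $1/T$ and $\sigma^2/L$ in these units correspond to $LR^2/36$, $LR^2/(36\tau)$ and $\sigma^2/L$ in the original ones.

We put $\gamma_t=\gamma+\lambda\|x_t\|^{p-2}$, so the optimality condition in (1) reads
$$Z_t-\gamma_tx_t\in t\,\partial\psi(x_t).\tag{3}$$
Finally, $\chi$ denotes the one-sided Huber function, defined by $\chi(0)=0$ and $\chi'(y)=\min\{1,\max\{0,y\}\}$.

## 3 Warmup: an upper bound and a baseline

The upper bound identifies the loss that our construction has to produce. Proofs for this section are in Appendix B. Put
$$D_k(x)=\Phi_{kn}(x)-\Phi_{kn}(x^k),\qquad B_k=F(x^k)-F^\star+\frac{2\sigma^2}{L}.$$

**Lemma 1.** Under Assumptions 1 and 2, if $\gamma\ge4nL$, then for all $k\ge0$ and $x\in\operatorname{dom}\psi$,
$$F(x^{k+1})-F(x)\le\frac{D_k(x)-D_{k+1}(x)}n+4h^2B_{k+1},\tag{4}$$
$$F(x^{k+1})-F(x^k)\le4h^3B_{k+1}.\tag{5}$$

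The drift bound in [5, Lemma 3] would put a coefficient of order $h$ on the gap in (4). We obtain $h^2$ by comparing each inner subproblem with the subproblems at both ends of its epoch.

**Theorem 1.** Under Assumptions 1 and 2, let $\gamma\ge4nL$, $\lambda\ge0$ and $K\ge1$. Set
$$A=\frac{\gamma R^2/2+\lambda R^p/p}{nK},\qquad M=\big(e^2\max\{1,hK\}\big)^{8h^2}.$$
Then
$$\frac1K\sum_{k=1}^K\big(F(x^k)-F^\star\big)\le2A+\frac{11h^2\sigma^2}L,\qquad F(x^K)-F^\star\le AM+\frac{2\sigma^2}L(M-1).$$

The averaged bound has the form known from [10] and serves as our benchmark. We also need the following elementary lower bounds, which show no loss yet.

**Lemma 2.** For all $n\ge2$, $\gamma>0$, $\lambda\ge0$ and $K\ge1$,
$$\mathcal E_K\ge\frac{LR^2}{36}\min\Big\{1,\frac1\tau\Big\},\qquad \mathcal E_K\ge\frac1{864}\min\Big\{LR^2,\frac{\bar h^2\sigma^2}L\Big\}.$$

## 4 A lower bound for the last iterate

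We now show that a factor like $M$ is necessary. The construction is written in the units (2), with $n\ge2$ and $\bar h\le1/4$. Missing proofs are in Appendix C.

### 4.1 The hard problem

**Parameters.** Let $\rho$ be the reciprocal of a sufficiently large absolute integer, and let $m$ be the largest integer with $\rho^{-12pm}\le\tau$. We assume $\tau\ge C(p)$, so that $m$ is as large as needed in terms of $p$ and $\rho$. Put
$$c=\frac{\rho^4}{10^5p\log(1/\rho)},\quad \delta=\rho^{6m},\quad b=m^{-2},\quad\eta=\rho L,\quad\omega=e^{2\pi\sqrt{-1}/n},\quad\kappa=\frac{\eta}{|\omega-1|}.$$

The run consists of a long opening phase $[0,t_0]$ and $m$ short stages $[t_{j-1},t_j]$, where
$$t_m=T,\qquad t_j-t_{j-1}=N_j:=\rho^{j-m}\lceil\rho^{2m}T\rceil .$$
Put $t_j'=t_{j-1}+\rho N_j$ and $\mu_j=(LN_j)^{-1/2}$.

We treat two cases together, and write $\bar\sigma=\sigma_0+\sigma_1$ in both.

- **Case (a).** Assume $\gamma\ge4nL$. Set $\sigma_0=\frac14\sqrt{L/T}$ and $\sigma_1=0$.
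- **Case (b).** Assume $0<\bar h^2\sigma^2/L\le LR^2\tau^{c-1}$. Set $\sigma_0=0$ and $\sigma_1=\sigma$.

**Components.** Identify $\mathbb C$ with $\mathbb R^2$. The variable is $x=(y,w,v,a)$, with $y,w\in\mathbb R$, $v=(v_0,\dots,v_m)\in\mathbb C^{m+1}$ and $a=(a_1,\dots,a_m)\in\mathbb C^m$. Define
$$\begin{aligned}f_i(x)={}&\frac1T\chi\big(4-y-T\sigma_0\operatorname{Re}(\omega^{-i}v_0)\big)-\sigma_1\operatorname{Re}(\omega^{-i}v_0)\\&+\frac bT\chi\Big(2-\frac{y+w}b\Big)+\frac\eta2\sum_{j=1}^m|v_j-\omega^i\mu_ja_j|^2 .\end{aligned}\tag{6}$$

Superscripts on $Z_t$ denote its coordinates. The first line of (6) advances $Z^y$ at constant speed and moves $Z^{v_0}$ around a circle once per epoch. The second Huber term pushes $Z^w$ briefly and then switches off. Afterwards the ratio $y/w$ serves as a clock. We use a ratio because the power term rescales all coordinates by the unknown common factor $1/\gamma_t$.

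**Lemma 3.** Run (1) on (6) with $\psi\equiv0$. There is $s\in[2^{-p}m^{-2p},\,4^pm^{-2}]$ such that $Z^w_{t_0}=s$ and, for all $t\le t_0$,
$$Z_t^y=\frac tT+Z_t^w,\qquad Z_t^w\ge\frac{st}{t_0},\qquad Z_t^{v_0}=\bar\sigma\,\frac{\omega^t-1}{\omega-1},\qquad|v_{t,0}|\le\delta .$$
All other coordinates of $Z_t$ vanish for $t\le t_0$.

**Composite term.** Let $\beta_l=1+t_l'/(sT)$. For unit vectors $r_1,\dots,r_m\in\mathbb C^{m+1}$ to be chosen, define
$$\psi=\frac1T\max_{0\le j\le m}\psi_j,\qquad\psi_0=0,\qquad\psi_j(x)=\frac12|r_j^{\mathsf H}v|^2+\delta\sum_{l=1}^j(y-\beta_lw)-\delta^2\quad(j\ge1).\tag{7}$$
Here $\mathsf H$ denotes the conjugate transpose.

**The assumptions hold.** All these functions are convex. Each $f_i$ has smoothness constant at most
$$\frac{1+2m^2}T+T\sigma_0^2+2\eta\le L\Big(\frac{1+2m^2}\tau+\frac1{16}+2\rho\Big)\le L,$$
where we used $\mu_j\le1$. Since $\sum_i\omega^i=0$, Jensen's inequality and expansion of the squares give
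$$F(x)\ge\frac1T\chi(4-y)+\frac\eta2\sum_{j=1}^m\mu_j^2|a_j|^2\ge0.\tag{8}$$
The point $x^\star=(4,4,0,0)$ has $F(x^\star)=0$ and $\|x^\star\|<6$. There $\nabla f(x^\star)=0$ and $\|\nabla f_i(x^\star)\|=\sigma_1$ for every $i$. Hence the problem lies in $\mathcal P(\sigma_1)$, for every value of $q$.

### 4.2 Sketch of the analysis

Define vectors in $\mathbb C^{m+1}$, and their sizes at the ends of the stages, by
$$z_t=\omega^{-t}Z_t^v,\qquad u_t=\Big(\frac{\bar\sigma}\eta,\ \mu_1Z_t^{a_1},\dots,\mu_mZ_t^{a_m}\Big),\qquad U_j=\|u_{t_j}\|,\qquad W_j=\kappa U_j .$$
During the stages $\gamma_t\approx1$. By (8), coordinates $1,\dots,m$ of $u_t$ then measure the gap.

The vector $u_t$ also measures how much the component gradients differ. As a result, $Z^v_t$ circles once per epoch, and the time average of $z_t$ is close to $\eta u_t/(\omega-1)$. In stage $j$ this vector has length about $W_{j-1}$.

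In that stage the clock selects the piece $\psi_j$. We choose $r_j$ halfway between the direction of the oscillation and the unused coordinate $v_j$. The proximal step then makes $v_j$ oscillate with amplitude about $W_{j-1}/4$. The last term of (6) fits $a_j$ to this oscillation and so moves it away from its optimal value $0$.

This adds a new orthogonal entry of size about $\rho W_{j-1}/4$ to $u_t$. The earlier entries barely change, because the stages shrink geometrically. The next lemma makes this precise.

**Lemma 4.** The vectors $r_1,\dots,r_m$ can be chosen so that the run of (1) on (6) and (7) satisfies
$$\Big(1+\frac{\rho^2\kappa^2}{20}\Big)U_{j-1}^2\le U_j^2\le\Big(1+\frac{\rho^2\kappa^2}{10}\Big)U_{j-1}^2\qquad(1\le j\le m).\tag{9}$$
Moreover, for $t_{m-1}\le t\le T$ we have $\gamma_t\le2$, $y_t\le2$ and $\|u_t-u_T\|\le100\rho W_{m-1}$.

Since $\kappa=\Theta(\bar h)$ and $m=\Theta(p^{-1}\log\tau)$, multiplying these factors gives the main result. We state it in the original units.

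**Theorem 2.** There are $c,C>0$, depending only on $p$, such that the following holds for all $n\ge2$, $L,R,\gamma>0$, $\lambda,\sigma\ge0$ and $K$ with $\tau\ge C$.

(a) If $\gamma\ge4nL$, some problem in $\mathcal P(0)$ has
$$F(x^K)-F^\star\ge\frac{LR^2}{36\,\tau}\,\tau^{c\bar h^2}.$$

(b) If $\bar h\le1/4$ and $\bar h^2\sigma^2/L\le LR^2\tau^{c-1}$, some problem in $\mathcal P(\sigma)$ has
$$F(x^K)-F^\star\ge\frac{\sigma^2}L\big(\tau^{c\bar h^2}-1\big).$$

The problems have dimension $O(\log\tau)$. The same bounds hold for every convex combination of the iterates $x_t$ with $(1-\tau^{-1/(6p)})T\le t\le T$. If $\lambda=0$, one may take $p=2$ throughout this statement.

Optimizing the parameters gives the complexity of the last iterate.

**Corollary 1.** Let $n\ge2$, and put
$$\Lambda=\frac{LR^2}\varepsilon,\qquad K_\varepsilon=\frac{LR^2}\varepsilon+\frac{\sqrt L\,\sigma R^2}{\varepsilon^{3/2}} .$$
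There are $c',C'>0$, depending only on $p$, such that the following holds whenever $\Lambda\ge C'$.

1. Take $\lambda=0$ and $\gamma=nK\varepsilon/(2R^2)$. If $K\ge32K_\varepsilon$, then $\gamma\ge4nL$ and the averaged gap is at most $\varepsilon$. If $K\ge32K_\varepsilon\sqrt{\log\Lambda}$, then also $\mathcal E_K\le\varepsilon$.
2. Suppose that $\mathcal E_K(\gamma,\lambda)\le\varepsilon$, and that $\gamma\ge4nL$ or $\sigma^2\ge C'L\varepsilon$. Then $K\ge c'K_\varepsilon\sqrt{\log\Lambda}$.

**Remark 1 (the parameters of [5]).** The problem in case (a) has zero noise at the optimum and $F(x_0)-F^\star=O(LR^2/\tau)$. Theorem 2 of [5] therefore prescribes $\lambda=0$ and $\gamma=4nL$, and bounds the averaged gap by $O(LR^2/K)$. For large $K$, the last gap is at least
$$\frac{LR^2}{9K}\Big(\frac K4\Big)^{c/16},$$
and so is the gap of any average over the last $K^{11/12}$ epochs.

For fixed $\sigma>0$ and $K\to\infty$, the prescribed $\gamma$ and $\lambda$ are of order $K^{1/(q+1)}$. If $q<2$, Theorem 1 extends the rate $K^{-q/(q+1)}$ of [5] to the last iterate. If $q=2$, Theorems 1 and 2(b) show that the worst-case last gap is $\Theta(K^{-2/3}\log K)$.

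**Remark 2 (constraints suffice).** The lower bounds on $\mathcal E_K$ remain valid if $\psi$ must be an indicator function. Add a real variable $\zeta$, use the components $f_i(x)+J\zeta$, and impose the convex constraint $\psi(x)\le J\zeta$. The values of $L,R,\sigma$ are unchanged.

Since $\psi\ge0$, each subproblem sets $\zeta=\psi(x)/J$. The remaining objective in $x$ is $\gamma$-strongly convex, and for fixed $Z_t$ it converges locally uniformly to $\Phi_t$ as $J\to\infty$. By induction on $t\le T$, the iterates and their gaps converge to those of the original problem.

## 5 Conclusion, limitations, and outlook

For cyclic dual averaging with constant parameters and $\gamma\ge4nL$, returning the last iterate costs a factor of order $\sqrt{\log(LR^2/\varepsilon)}$ in epochs relative to the averaged guarantee. No weight on the power term avoids this. At a fixed stepsize the loss is polynomial in $K$.

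The exponent $c$ in our proof is very small, and we determine the exponent of the loss only up to a constant factor. The hard problem depends on $K$, $\gamma$ and $\lambda$. We do not treat $\gamma<4nL$ at low noise, time-varying weights, or random reshuffling. The construction uses proximal steps inside the epoch, so it gives no lower bound for the methods of [2, 9]. It would be interesting to find the exact exponent and to learn whether the loss survives in fixed dimension.

## References

1. A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
2. X. Cai, J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873, 2024.
3. J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.
4. Z. Chen, Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.
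5. Y. Gao, J. Rack, S. U. Stich. The dual averaging power-prox method with application to heavy-tail incremental gradient. arXiv:2606.10110, 2026.
6. N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
7. Y. Kim, J. Cha, C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. arXiv:2506.04126, 2025.
8. Z. Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406, 2026.
9. Z. Liu, Z. Zhou. On the last-iterate convergence of shuffling gradient methods. ICML, 2024.
10. K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.
11. K. Mishchenko, A. Khaled, P. Richtárik. Proximal and federated random reshuffling. ICML, 2022.
12. Y. Nesterov. Primal-dual subgradient methods for convex problems. Mathematical Programming 120, 2009.
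13. Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
14. I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.
15. M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
16. O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.
17. L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR 11, 2010.
18. M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## A Auxiliary facts

**Fact 1.** For $x\in\operatorname{dom}\psi$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2L\big(F(x)-F^\star\big).$$

*Proof.* By [13, Theorem 2.1.5], the $i$-th squared norm is at most $2L\big(f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle\big)$. Average over $i$ and use $-\nabla f(x^\star)\in\partial\psi(x^\star)$. ∎

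**Fact 2.** In the units (2), let $G(y)=\gamma y+\lambda y^{p-1}$ for $y\ge0$.

1. $G$ is strictly increasing. It satisfies $y^{p-1}\le G(y)\le y$ for $y\le1$, $G(y)\ge y$ for $y\ge1$, and $G(\theta y)\le\theta^{p-1}G(y)$ for $\theta\ge1$.
2. $\|\gamma_tx_t\|=G(\|x_t\|)$, and every coordinate $\xi$ of $x_t$ satisfies $G(|\xi|)\le\gamma_t|\xi|$.
3. Both $\gamma_t$ and $\|x_t\|$ lie between $1$ and $\|\gamma_tx_t\|$.

*Proof.* The first two items follow from the definitions. For the third, $\gamma+\lambda=1$ implies that $\gamma_t$ and $\|x_t\|$ are either both at least $1$ or both at most $1$. ∎

## B Missing proofs from Section 3

### Proof of Lemma 1

Fix $k$. Write $g^i=\nabla f_i(x_{kn+i})$, $\bar g=\frac1n\sum_ig^i$, $D=D_k(x^{k+1})$ and
$$V=\max_{0\le i<n}\|x_{kn+i}-x^{k+1}\|^2 .$$
From the definition of $\Phi_t$,
$$\langle\bar g,x^{k+1}-x\rangle+\psi(x^{k+1})-\psi(x)=\frac{D_k(x)-D_{k+1}(x)-D}n.\tag{10}$$

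We first bound $V$. Let $\theta=i/n$. Up to an additive constant,
$$\Phi_{kn+i}=(1-\theta)D_k+\theta D_{k+1}+\langle\zeta,\cdot\rangle,\qquad\zeta=\sum_{j<i}(g^j-\bar g).$$
This function is $\gamma$-strongly convex, and $D_k,D_{k+1}\ge0$. Comparing its minimizer with $x^{k+1}$ gives
$$\frac\gamma2\|x_{kn+i}-x^{k+1}\|^2\le D+\|\zeta\|\,\|x_{kn+i}-x^{k+1}\| .$$
By Young's inequality, $\|x_{kn+i}-x^{k+1}\|^2\le4D/\gamma+4\|\zeta\|^2/\gamma^2$.

Write $\zeta=\sum_j\nu_j(g^j-\nabla f(x^\star))$, where $\nu_j=1-\theta$ for $j<i$ and $\nu_j=-\theta$ otherwise. These coefficients satisfy $|\nu_j|\le1$, $\sum|\nu_j|\le n/2$ and $\sum\nu_j^2\le n/4$. Insert $\nabla f_j(x^{k+1})$ and $\nabla f_j(x^\star)$ into each difference. Smoothness, Cauchy–Schwarz with Fact 1, and Assumption 2 bound the three resulting sums:
$$\|\zeta\|\le\frac n2L\sqrt V+\frac n2\sqrt{2L\big(F(x^{k+1})-F^\star\big)}+n\sigma .$$
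Hence $V\le4D/\gamma+3h^2V+6h^2B_{k+1}/L$. Since $h\le1/4$,
$$\frac L2V\le\frac{8h}3\cdot\frac Dn+4h^2B_{k+1}\le\frac Dn+4h^2B_{k+1}.\tag{11}$$

Smoothness and convexity at $x_{kn+i}$ give $f_i(x^{k+1})-f_i(x)\le\langle g^i,x^{k+1}-x\rangle+LV/2$. Averaging over $i$ and applying (10) and (11) proves (4).

For (5), let $\Delta=\|x^{k+1}-x^k\|$. We have $\|\nabla f(x^{k+1})-\bar g\|\le L\sqrt V$ and $D_{k+1}(x^k)\ge\gamma\Delta^2/2$. Convexity of $f$ and (10) with $x=x^k$ give
$$F(x^{k+1})-F(x^k)\le L\sqrt V\Delta-\frac{L}{2h}\Delta^2-\frac Dn\le\frac{hL}2V-\frac Dn\le4h^3B_{k+1}.\qquad∎$$

### Proof of Theorem 1

Let $\alpha=4h^2\le1/4$ and $S_l=\frac1l\sum_{k=K-l+1}^KB_k$. Summing (4) with $x=x^\star$ gives
$$S_K-\frac{2\sigma^2}L\le A+\alpha S_K .$$
This implies the averaged bound. It also gives $S_K\le e^{2\alpha}(A+2\sigma^2/L)$.

For $1\le l<K$, sum (4) over $K-l\le k<K$ with $x=x^{K-l}$. Since $D_{K-l}(x^{K-l})=0$, we get $(1-\alpha)S_l\le B_{K-l}$. Therefore $(l+1)S_{l+1}\ge(l+1-\alpha)S_l$, and so $S_l\le e^{2\alpha/(l+1)}S_{l+1}$. Iterating yields
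$$S_l\le(K/l)^{2\alpha}S_K .$$

By (5), $B_{k+1}\le e^{2\alpha h}B_k$. For $l=\min\{K,\lceil1/h\rceil\}$ this gives $B_K\le e^{2\alpha}S_l$, and $K/l\le\max\{1,hK\}$. Together these estimates give $B_K\le M(A+2\sigma^2/L)$, which is the claim. ∎

### Proof of Lemma 2

Use the units (2) and take $\psi\equiv0$.

For the first bound, let $f_i(y)=\min\{L,1/T\}\,\chi(4-y)$. Then $0\le Z_T\le1$, so $y_T\le1$ by Fact 2. The gap is at least $\min\{L,1/T\}$. This also proves the second bound when $\tau<2$.

Now let $\tau\ge2$. Put $S_i=\sigma\min\{i,n-i\}$, $\theta=\min\{1,n\sigma/4\}$ and $I=\{i:n/4\le i\le3n/4\}$, so that $|I|\ge n/3$. On $\mathbb R^2$ define
$$f_i(y,v)=\frac1T\chi(4-y)-(S_{i+1}-S_i)v+\mathbf 1_{i\in I}\,\frac L8\max\{0,\theta y-v\}^2 .$$
This problem lies in $\mathcal P(\sigma)$, with $x^\star=(4,4)$ and $F^\star=0$.

We claim that $Z_t=(t/T,S_{t\bmod n})$. If this holds at time $t$, then $y_t\le1$, so the Huber term has slope one. If moreover $t\bmod n\in I$, then $v_t\ge\theta y_t$, so the last term has zero gradient. The claim follows by induction. Hence $x_T=(1,0)$, and the gap is at least $L\theta^2/24$. Returning to the original units gives the bound. ∎

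## C Missing proofs from Section 4

Here $O(\cdot)$ hides absolute constants that do not depend on $\rho$. We first record some consequences of the parameter choices. We have $T\ge\tau\ge\delta^{-2p}$ and $4/n\le|\omega-1|\le2\pi/n$. Therefore
$$T-t_{j-1}\le2N_j,\quad T-t_0\le\rho^mT,\quad\rho N_m\ge\sqrt\delta\,T,\quad\eta N_m\ge1,\quad\frac{\rho\bar h}{2\pi}\le\kappa\le\rho.\tag{12}$$
Maximality of $m$ gives $m\ge\log\tau/(24p\log(1/\rho))$. By the choice of $c$,
$$\tau^c\le4^m,\qquad\Big(1+\frac{\rho^2\kappa^2}{20}\Big)^m\ge\exp\Big(\frac{m\rho^4\bar h^2}{1600}\Big)\ge\tau^{c\bar h^2}.\tag{13}$$
Let $W_0=\bar\sigma/|\omega-1|$. This agrees with Section 4.2, because we will see that $U_0=\bar\sigma/\eta$. In both cases (a) and (b),
$$W_0\le\frac{n\bar\sigma}4\le\frac{2^{m+1}}{\sqrt\tau},\qquad48\cdot2^mW_0\le\delta^{p-1}.\tag{14}$$

### Proof of Lemma 3

Here $x_t=Z_t/\gamma_t$. We prove the formulas for $Z_t^y$ and $Z_t^{v_0}$ by induction, together with $0\le Z_t^w\le t/T$ and the vanishing of the other coordinates.

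Assume these at time $t$. By Fact 2, $G(y_t)\le2t/T$, so $0\le w_t\le y_t\le2$. Also $G(|v_{t,0}|)\le2W_0\le G(\delta)$, so $|v_{t,0}|\le\delta$. In case (a), the condition $\gamma\ge4nL$ gives
$$T\sigma_0|v_{t,0}|\le\frac{2T\sigma_0W_0}\gamma\le\frac{Tn\sigma_0^2}{2\gamma}\le1 .$$
In case (b), $\sigma_0=0$. So the first Huber term has argument at least $1$, where $\chi'=1$. The second adds the same amount, between $0$ and $1/T$, to $Z^y$ and $Z^w$. The quadratic terms have zero gradient. This completes the induction.

Write $G_b=G(b)\in[b^{p-1},b]$. The second Huber term behaves as follows.

- If $t/T\le2^{-p}G_b$, then $G(y_t)\le2^{1-p}G_b\le G(b/2)$. Hence $y_t+w_t\le b$, and $Z^w$ increases by $1/T$.
- If $t/T\ge4^{p-1}G_b$, then $Z_t^y\ge\max\{Z_t^w,|Z_t^{v_0}|\}$ and $G(\|x_t\|)\ge t/T\ge G(4b)$. Hence $y_t\ge\|x_t\|/2\ge2b$, and $Z^w$ does not change.

Since $G_bT\ge1$, it follows that $Z_t^w$ equals a constant $s\in[2^{-p}G_b,4^pG_b]$ for $t\ge4^pG_bT$. For large $m$ we have $4^pG_b\le8^{-p}/2$ and $t_0\ge T/2$. Thus $Z^w_{t_0}=s$, and $Z^w_t\ge st/t_0$ for $4^pG_bT\le t\le t_0$. For the earlier times,
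$$Z_t^w\ge\min\{t/T,\,2^{-p}G_b\}\ge8^{-p}\,\frac tT\ge\frac{2st}T\ge\frac{st}{t_0}.\qquad∎$$

### Proof of Lemma 4

**The opening phase.** At the iterates of Lemma 3,
$$\gamma_t(y_t-\beta_lw_t)=\frac tT-\frac{t_l'Z_t^w}{sT}\le0,\qquad\|v_t\|\le\delta .$$
So $\psi$ vanishes at these points for every choice of the $r_j$. Since $\psi\ge0$, they also solve the subproblems that include $\psi$. Lemma 3 therefore describes the actual run up to time $t_0$.

**Notation.** Put $r_0=0$. By (3), there are weights $\theta_{t,l}\ge0$, summing to one and supported on the pieces that attain the maximum at $x_t$, with
$$Z_t=\gamma_tx_t+\frac tT\sum_l\theta_{t,l}\nabla\psi_l(x_t).\tag{15}$$
In particular, $a_t=Z_t^a/\gamma_t$ and
$$\omega^{-t}v_t=P_tz_t,\qquad P_t:=\Big(\gamma_tI+\frac tT\sum_l\theta_{t,l}r_lr_l^{\mathsf H}\Big)^{-1}.$$
Let $e_0,\dots,e_m$ be the standard basis of $\mathbb C^{m+1}$, and let $\Pi$ set coordinate $0$ to zero. Define
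$$\phi_t=z_t-\frac\eta{\omega-1}u_t .$$

**The induction.** Suppose that $r_1,\dots,r_{j-1}$ have been chosen, with $r_l$ supported on coordinates $0,\dots,l$. Suppose also that (9) holds for the earlier stages, and that the run up to time $t_{j-1}$ does not depend on $r_j,\dots,r_m$. Write $W=W_{j-1}$, so that $W_0\le W\le2^mW_0$.

We maintain the following for $t_{j-1}\le t\le t_j$.

- **(I1)** $Z_t^y=t/T+s$, $Z_t^w=s$ and $Z_t^{v_0}=\bar\sigma(\omega^t-1)/(\omega-1)$.
- **(I2)** $u_{t,l}=z_{t,l}=0$ for $l>j$. At $t=t_{j-1}$ this also holds for $l=j$.
- **(I3)** $\|\Pi\phi_t\|\le21W$.
- **(I4)** $|u_{t,l}|\le48\rho W(t-t_{l-1})/N_l$ for $1\le l\le j$.
- **(I5)** $\|u_t-u_{t_{j-1}}\|\le100\rho W(t-t_{j-1})/N_j$.

At $t=t_0$ these follow from Lemma 3. At the start of a later stage they follow from the previous stage, since $W_{j-1}\ge W_{j-2}$. Choose
$$\bar z=\frac\eta{\omega-1}u_{t_{j-1}},\qquad r_j=\frac{\bar z/W+e_j}{\sqrt2}.$$
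This is a unit vector, because $\|\bar z\|=W$ and $\bar z_j=0$. Let $r_{j+1},\dots,r_m$ be arbitrary unit vectors. Steps 1 to 3 use only (I1)–(I5) at time $t$, and Step 4 advances them to $t+1$ when $t<t_j$.

**Step 1: sizes.** By (I1), $|\phi_{t,0}|=W_0\le W$. By (I5), $\kappa\|u_t\|\le2W$. With (I3), (I4) and (12), this gives
$$\|z_t-\Pi\phi_t\|\le3W,\qquad\|z_t\|\le24W,\qquad|u_{t,l}|\le96\rho W\quad(l\ge1).\tag{16}$$
Consequently, by (12) and (14),
$$\|Z_t^a\|^2=\sum_{l\ge1}LN_l|u_{t,l}|^2\le W^2\tau\rho^m\le4(16\rho)^m,\qquad\|\gamma_tv_t\|\le\|z_t\|\le\delta/2 .$$
Let $\beta=\max_l\beta_l\le1+2^pm^{2p}$. From (15) and (I1),
$$|\gamma_ty_t-t/T-s|\le m\delta,\qquad0\le\gamma_tw_t-s\le m\beta\delta.\tag{17}$$

Here $s\le4^pm^{-2}$, while $1-t/T$ and all the other error terms are exponentially small in $m$. So $\|\gamma_tx_t\|$ and $\gamma_ty_t$ are within $1/m$ of $1$. Fact 2 now yields
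$$|\gamma_t-1|\le\frac1m,\qquad\frac12\le y_t\le2,\qquad\frac13I\preceq P_t\preceq2I,\qquad\|v_t\|=\|P_tz_t\|\le48W\le\delta.\tag{18}$$

**Step 2: the active pieces.** By (17) and the definition of $\beta_l$,
$$\Big|\gamma_t(y_t-\beta_lw_t)-\frac{t-t_l'}T\Big|\le2m\beta^2\delta\le\frac{\sqrt\delta}2 .$$
By (18), $\psi_l(x_t)-\psi_{l-1}(x_t)$ differs from $\delta(y_t-\beta_lw_t)$ by at most $2\delta^2$. It therefore has the sign of $t-t_l'$ whenever $|t-t_l'|\ge\sqrt\delta\,T$.

By (12), this sign is positive for $l<j$ and negative for $l>j$. For $l=j$ it is positive once $t\ge t_{j-1}+2\rho N_j$. Thus only $\psi_{j-1}$ and $\psi_j$ can be active, and only $\psi_j$ is active from that time on.

In particular, $x_t$ also solves the subproblem in which the pieces with $l>j$ are deleted. That solution is unique, so the run up to time $t_j$ does not depend on $r_{j+1},\dots,r_m$.

**Step 3: the Huber terms.** The second Huber term has zero gradient, since $y_t+w_t\ge1/2\ge2b$.

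For an active $l\ge1$ we have $|r_{l,0}|\le W_0/W_{l-1}\le2W_0/W$. Coordinate $v_0$ of (15) then gives
$$\gamma_t|v_{t,0}|\le2W_0+\frac{2W_0}W\cdot48W=98W_0 .$$
In case (a), it follows that $T\sigma_0|v_{t,0}|\le49nT\sigma_0^2=49\bar h/16<1$. In case (b), $\sigma_0=0$. In both cases the first Huber term has argument at least $1$.

**Step 4: one iteration.** Step 3 gives (I1) at time $t+1$. Differentiating (6) and using $\eta\mu_l^2=\rho/N_l$, we obtain the exact recursions
$$\omega z_{t+1}=z_t+\eta\big(u_t+(\gamma_t^{-1}-1)\Pi u_t-\Pi P_tz_t\big),\tag{19}$$
$$u_{t+1,l}=u_{t,l}+\frac\rho{N_l}\big((P_tz_t)_l-\gamma_t^{-1}u_{t,l}\big)\qquad(l\ge1).\tag{20}$$

By Step 2, $P_tz_t$ is supported on coordinates $0,\dots,j$, so (I2) persists. From (18) and (20), $|u_{t+1,l}|\le|u_{t,l}|+48\rho W/N_l$, which gives (I4). Using (16) as well,
$$|u_{t+1,l}-u_{t,l}|\le\frac{50\rho W}{N_l}\quad(1\le l\le j),\qquad\|u_{t+1}-u_t\|\le\frac{100\rho W}{N_j}.\tag{21}$$
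This gives (I5).

For (I3), rewrite (19) as
$$\omega\phi_{t+1}=\phi_t-\eta\Pi P_tz_t+\eta\xi_t,\qquad\xi_t=(\gamma_t^{-1}-1)\Pi u_t-\frac\omega{\omega-1}(u_{t+1}-u_t).\tag{22}$$
By (12), (16), (18) and (21),
$$\|\xi_t\|\le\frac2m\cdot96\rho W\sqrt m+\frac{100\rho\kappa W}{\eta N_j}\le W .$$
On the range of $\Pi$, the Hermitian operator $I-\eta\Pi P_t\Pi$ has norm at most $1-\eta/3$. Split $z_t=\Pi\phi_t+(z_t-\Pi\phi_t)$ in (22) and use (16). Then
$$\|\Pi\phi_{t+1}\|\le\Big(1-\frac\eta3\Big)21W+6\eta W+\eta W=21W .$$
So (I1)–(I5) hold throughout the stage.

**Step 5: the gain.** All sums below run over $t_{j-1}\le t<t_j$. Summing (22) gives
$$(\omega-1)\sum_t\phi_t=\omega(\phi_{t_{j-1}}-\phi_{t_j})+\eta\sum_t(\xi_t-\Pi P_tz_t).$$
Since $\|\phi_t\|\le22W$, we get
$$\Big\|\frac1{N_j}\sum_t\phi_t\Big\|\le\kappa W\Big(\frac{44}{\eta N_j}+49\Big)\le93\rho W .$$
Together with (I5), this shows that $\frac1{N_j}\sum_tz_t=\bar z+O(\rho W)$.

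Let $P=(I+r_jr_j^{\mathsf H})^{-1}=I-\frac12r_jr_j^{\mathsf H}$. Then $(P\bar z)_j=-W/4$. By Step 2, all but at most $3\rho N_j$ times in the stage have $\theta_{t,j}=1$. At those times $\|P_t-P\|\le2(1/m+\rho^m)\le\rho$. Since $\|z_t\|\le24W$ at all times,
$$\frac1{N_j}\sum_t(P_tz_t)_j=-\frac W4+O(\rho W).$$
Sum (20) for $l=j$, starting from $u_{t_{j-1},j}=0$, and use (16). This yields
$$u_{t_j,j}=-\frac{\rho W}4+O(\rho^2W).$$

For $1\le l<j$, (21) shows that $u_{t,l}$ changes by at most $50\rho^{1+j-l}W$ during the stage. By (16), the sum of $|u_{t,l}|^2$ over these $l$ changes by $O(\rho^3W^2)$. Coordinate $0$ is constant. Hence
$$U_j^2=U_{j-1}^2+\Big(\frac1{16}+O(\rho)\Big)\rho^2W^2 .$$
As $W=\kappa U_{j-1}$, this proves (9) for a small absolute $\rho$ and closes the induction. The remaining claims are (18) and (21) in stage $m$. ∎

### Proof of Theorem 2

Part (b) is trivial for $\sigma=0$. Otherwise use the corresponding case of Section 4.1, with the vectors from Lemma 4. The real dimension is $4m+4=O(\log\tau)$. By (9) and (13),
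$$\|\Pi u_T\|^2=U_m^2-U_0^2\ge\frac{\bar\sigma^2}{\eta^2}\big(\tau^{c\bar h^2}-1\big).$$

By (9), each of the last $1/\rho$ stages has $W_{j-1}^2\ge W_{m-1}^2/2$ and adds at least $\rho^2W_{j-1}^2/20$ to $U^2$. So we also have $\|\Pi u_T\|^2\ge\rho W_{m-1}^2/40$. For small $\rho$ and $t_{m-1}\le t\le T$, Lemma 4 then gives $\|u_t-u_T\|\le\frac12\|\Pi u_T\|$.

At these times, the vector $(0,\mu_1a_{t,1},\dots,\mu_ma_{t,m})=\Pi u_t/\gamma_t$ has component at least $\frac14\|\Pi u_T\|$ in the direction of $\Pi u_T$, and $y_t\le2$. Both properties pass to any convex combination $\hat x$ of these iterates. By (8),
$$F(\hat x)-F^\star\ge\frac1T+\frac\eta{32}\|\Pi u_T\|^2\ge\frac1T+\frac{16\bar\sigma^2}L\big(\tau^{c\bar h^2}-1\big),$$
where we used $\rho\le1/512$.

In case (a), $16\bar\sigma^2/L=1/T$. In case (b), $\bar\sigma=\sigma$. Returning to the original units proves both bounds. The stated range of $t$ lies in the last stage, since $N_m\ge\rho^{2m}T\ge\tau^{-1/(6p)}T$.

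Finally, for $\lambda=0$ the method does not depend on $p$, and our problems satisfy Assumption 2 for every $q$. So the construction with $p=2$ applies. ∎

### Proof of Corollary 1

Let $\ell=\log\Lambda\ge1$, and note that $K_\varepsilon=\Lambda\big(1+\sigma/\sqrt{L\varepsilon}\big)$.

*Part 1.* The choice of $\gamma$ gives $h=2\Lambda/K$ and $A=\varepsilon/4$. If $K\ge32K_\varepsilon$, then $h\le1/16$ and $h^2\sigma^2/L\le\varepsilon/256$. Theorem 1 bounds the averaged gap by $\varepsilon$. If $K\ge32K_\varepsilon\sqrt\ell$, then
$$\log M\le32h^2\ell\le\frac1{8\big(1+\sigma^2/(L\varepsilon)\big)} .$$
Hence $M\le2$ and $M-1\le2\log M$. Each term of the last-iterate bound is then at most $\varepsilon/2$.

*Part 2.* For large $C'$, Lemma 2 implies
$$\tau\ge\frac\Lambda{36},\qquad\bar h^2\sigma^2\le864L\varepsilon.\tag{23}$$
In particular, $\tau\ge C$ and $\log\tau\ge\ell/2$. Under either hypothesis, $\bar h\le1/4$.

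Apply Theorem 2(b) with the noise level $\min\{\sigma,LR/(\bar h\sqrt\tau)\}$. This is allowed because $\mathcal P(\sigma)$ grows with $\sigma$. Since $\tau^{c\bar h^2}-1\ge c\bar h^2\ell/2$, we obtain
$$\varepsilon\ge\frac{c\ell}2\min\Big\{\frac{\bar h^2\sigma^2}L,\frac{LR^2}\tau\Big\}.$$
Thus either $\bar h^2\sigma^2\le2L\varepsilon/(c\ell)$ or $\tau\ge c\ell\Lambda/2$. Combining either alternative with (23) gives
$$K=\frac\tau{\bar h}\ge c''\Lambda\,\frac\sigma{\sqrt{L\varepsilon}}\sqrt\ell\tag{24}$$
for some $c''>0$ depending only on $p$. If $\sigma^2\ge C'L\varepsilon$, this proves the claim.

If $\gamma\ge4nL$, Theorem 2(a) also gives
$$\frac{36\tau}\Lambda\ge\tau^{c\bar h^2}\ge1+\frac{c\bar h^2\ell}2\ge\bar h\sqrt{2c\ell}.$$
Hence $K\ge\Lambda\sqrt{2c\ell}/36$. Averaging this inequality with (24) completes the proof. ∎
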